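\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\ud}{\mathrm d}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The price of exploration]{The price of exploration in linear-quadratic mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common randomization of the controls can make a non-monotone mean field game uniquely solvable and learnable. We ask how much energy this takes. For scalar linear-quadratic games with $p$ decision dates and martingale-difference noises satisfying a mild moment condition, we find the minimal energy as $p\to\infty$. It is the discrete form of $\frac1{24}\int_0^TJ(t)^2\ud t$, where $J(t)$ is the largest shock of the entropy solution of the noiseless master equation. Uniform noise attains this value and makes the tilted fictitious play converge. No other law is asymptotically optimal; in particular, Gaussian noise is not. In contrast, if the noise may be coloured and the players are not charged for it, then uniqueness and learnability hold in every dimension with energy $O(1/\log p)$.
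\end{abstract}
\maketitle

\section{Introduction}

\subsection{General context}
Mean field games \cite{HMC,LL} often have several equilibria. In linear-quadratic games with a nonlinear dependence on the mean, a Brownian common noise $\varepsilon W$ removes this multiplicity for every $\varepsilon>0$ \cite{Fog}. Delarue and Vasileiadis \cite{DV} turned this fact into a learning method. An experimenter adds the same random perturbation to the controls of all players, and a \emph{tilted} fictitious play converges to the equilibrium of the perturbed game.

Since white noise is not an admissible control, they use $p$ decision dates and perturb the controls by the finite differences of $\varepsilon W$. In dimension $d$, this perturbation has energy $\frac12dp\varepsilon^2$, which they subtract from the cost as a renormalization. The same product appears in their hypotheses: uniqueness and convergence are proved when $p\varepsilon^2$ exceeds a constant \cite[Theorem 2.17, Proposition 2.18]{DV}. Hence the energy spent on exploration stays bounded away from zero, however small $\varepsilon$ is.

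This paper asks whether that expense is necessary, how large it must be, and which noise minimizes it.

\subsection{The model}
Let $\Delta=T/p$ and $t_k=k\Delta$. Public information is a filtration $(\F_k)_{0\le k\le p}$, with $\F_0$ trivial, and $\E_k=\E[\,\cdot\,|\F_k]$. An \emph{exploration} consists of such a filtration and an adapted square-integrable sequence $\xi=(\xi_k)_{1\le k\le p}$ in $\R^d$. Its \emph{energy} is
\[
\mathcal E(\xi)=\frac\Delta2\sum_{k=1}^p\E|\xi_k|^2 .
\]
A representative player has state
\[
X_{k+1}=X_k+\Delta(\alpha_k+\xi_{k+1})+\sigma(B_{t_{k+1}}-B_{t_k}),
\]
where $X_0\in L^2$, the Brownian motion $B$ and $\F_p$ are independent. The control $\alpha_k\in L^2$ depends on the public and private information at date $k$. Given an $(\F_k)$-adapted environment $m$, the player minimizes
\begin{equation}\label{cost}
\frac12\E\Bigl[|RX_p+g(m_p)|^2+\Delta\sum_{k=0}^{p-1}\bigl(|QX_k+f(m_k)|^2+|\alpha_k|^2\bigr)\Bigr].
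\end{equation}
The environment is an \emph{equilibrium} if the optimal state satisfies $m_k=\E_kX_k$ for all $k$. We call $\xi$ \emph{resolving} if there is exactly one equilibrium for every initial mean $m_0\in\R^d$.

We call $\xi$ \emph{unpredictable} if $\E_k\xi_{k+1}=0$ for all $k$. The noise of \cite{DV},
\begin{equation}\label{gauss}
\xi_k=\varepsilon(W_{t_k}-W_{t_{k-1}})/\Delta,
\end{equation}
is of this kind. For such noises, charging the player $|\alpha_k+\xi_{k+1}|^2$ instead of $|\alpha_k|^2$ only adds $\mathcal E(\xi)$ to the cost. Conversely, a player who is charged $|\alpha_k+\xi_{k+1}|^2$ absorbs $\E_k\xi_{k+1}$ into the control. Under that convention every exploration is equivalent to its unpredictable part, whose energy is no larger.

\subsection{The price of exploration}
Let $d=1$. The noiseless game in continuous time derives from a control problem with value function
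\begin{equation}\label{Vcont}
V(t,x)=\inf_{m_t=x}\Bigl\{\int_t^T\bigl(\tfrac12\dot m_s^2+\Phi^f(m_s)\bigr)\ud s+\Phi^g(m_T)\Bigr\},
\end{equation}
where $\Phi^f(x)=\int_0^xQ(Qz+f(z))\ud z$ and $\Phi^g(x)=\int_0^xR(Rz+g(z))\ud z$. Up to a term linear in $x$, $\partial_xV$ is the entropy solution of the master equation. Its largest shock at time $t$ is
\[
J(t)=\sup_x\bigl(\partial_xV(t,x-)-\partial_xV(t,x+)\bigr).
\]
Theorem \ref{thm:main} identifies the least energy of an unpredictable resolving exploration with the discrete form of
\begin{equation}\label{price}
\mathcal P=\frac1{24}\int_0^TJ(t)^2\,\ud t .
\end{equation}
It also shows that the optimal noise at time $t$ is uniform on $[-J(t)/2,J(t)/2]$.

Uniform noise of this width spreads a shock just enough that the characteristics do not cross during the next step. The main work is the lower bound. Noise accumulates from step to step, and the public filtration may carry arbitrary news about future noise. We must show that neither effect saves any energy.

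Theorem \ref{thm:col} shows that unpredictability is what creates the price. With the cost \eqref{cost}, a moving average of \eqref{gauss} over about $\log p$ steps is resolving and has vanishing energy. This holds in any dimension, with no potential or monotone structure.

\subsection{Comparison with existing works}
The closest result is the sufficient condition $p\varepsilon^2\ge c$ of \cite{DV}. We prove that a condition of this form is necessary for \eqref{gauss} when $\mathcal P>0$, find the sharp constant over all laws, and remove the condition by colouring the noise. Other results on restoration of uniqueness \cite{Del,DO,Fog} and on selection by vanishing noise \cite{CD,DF} use Brownian noises in continuous time, which have infinite energy as controls. We know of no earlier lower bound on the energy of a noise that restores uniqueness. The link with entropy solutions is in \cite{DF}, and the control problem for the mean is used in \cite{CD}.

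In economics, aggregate shocks are known to give uniqueness in dynamic coordination games \cite{FP}, and sufficiently dispersed types do so in static ones \cite{MS}. Smoothing a nonlinearity by dither is classical \cite{ZS}. Our upper bound is in this spirit. Gaussian exploration is optimal in linear-quadratic problems with an entropy reward \cite{GXZ,WZZ}, which is a different criterion. Coloured exploration is common in reinforcement learning \cite{EHPM}.

The proofs use several known ideas. Solutions of the Burgers equation can be represented by distribution functions \cite{BT} and by inverse stochastic flows \cite{CI}. Lemma \ref{lem:rate} is a version, for general martingale noises, of the $\varepsilon\log(1/\varepsilon)$ vanishing viscosity rate of \cite{ChD,CG}; we prove it by a direct coupling. The tilt comes from \cite{DV}, and the weighted norm in Theorem \ref{thm:col} is of the kind used for backward equations with delay \cite{DI}.

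\subsection{Main assumption, useful notation and organization}
The $d\times d$ matrices $Q,R$ and the bounded Lipschitz maps $f,g:\R^d\to\R^d$ are fixed. Constants $C$ do not depend on $p$. We write $\|\cdot\|_q$ for the $L^q$ norm, $\dagger$ for the transpose, and $\mathcal W(\zeta,a)$ for the $1$-Wasserstein distance between the law of $\zeta$ and the uniform law on $[-a/2,a/2]$.

Filtrations are generated by signals with values in Polish spaces, and $\E_k$ is computed with regular conditional laws. Statements about random functions hold, for almost every history, at all points simultaneously.

Subsection \ref{ss:white} treats unpredictable explorations and Subsection \ref{ss:col} coloured ones. Section \ref{s:ex} computes \eqref{price} for the benchmark of \cite{DV}.

\section{Theoretical results}

\subsection{Equilibria and tilted fictitious play}
Define
\begin{align*}
\beta_k&=\Delta Q^\dagger f, &\phi_k(x)&=\Delta Q^\dagger Qx+\beta_k(x)\qquad(k<p),\\
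\beta_p&=R^\dagger g, &\phi_p(x)&=R^\dagger Rx+\beta_p(x).
\end{align*}
The Riccati recursion starts from $P_p=R^\dagger R$, $\eta_p=0$, and reads
\[
c_k=(I+\Delta P_{k+1})^{-1},\qquad \eta_k=c_kP_{k+1},\qquad P_k=\eta_k+\Delta Q^\dagger Q .
\]
Thus $0\le P_k\le CI$, $c_k=I-\Delta\eta_k$ and $|c_k|\le1$. Put $\Pi_{j,k}=c_{j-1}\cdots c_k$, with $\Pi_{k,k}=I$.

The cost \eqref{cost} is strictly convex in $\alpha$. Backward substitution in its first-order condition shows that the best response is $\alpha_k=-(\eta_kX_k+\ell_k+h_k)$, where $\ell_p=h_p=0$ and
\begin{equation}\label{back}
\ell_k=c_k\E_k[\ell_{k+1}+\Delta P_{k+1}\xi_{k+1}],\qquad
h_k=c_k\E_k[h_{k+1}+\beta_{k+1}(m_{k+1})].
\end{equation}
In particular, $|h_k|\le M:=\|R^\dagger g\|_\infty+T\|Q^\dagger f\|_\infty$, and $\ell=0$ if $\xi$ is unpredictable. Equilibria are the solutions of \eqref{back} coupled with
\begin{equation}\label{forw}
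m_{k+1}=c_km_k+\Delta(\xi_{k+1}-\ell_k-h_k).
\end{equation}
In terms of $y_k=\eta_km_k+\ell_k+h_k$, this system is equivalent to
\begin{equation}\label{sys}
m_{k+1}=m_k-\Delta y_k+\Delta\xi_{k+1},\qquad y_k=\E_k[y_{k+1}+\phi_{k+1}(m_{k+1})],\qquad y_p=0 .
\end{equation}

The harmonic tilted fictitious play of \cite{DV} makes sense for any independent centred $\xi_k$. Work on $(\R^d)^p$, with coordinates $\omega_k$. For a bounded adapted Borel process $h$, let $\PP^h$ be the law under which $(\omega_{k+1}+h_k(\omega))_{k<p}$ is distributed as $\xi$. Start from $h^0=0$ and $\overline m^0\equiv m_0$, and set
\begin{equation}\label{tfp}
\begin{split}
h^{n+1}_k&=c_k\E^{h^n}_k\bigl[h^{n+1}_{k+1}+\beta_{k+1}(\overline m^n_{k+1})\bigr],\qquad h_p^{n+1}=0,\\
m^{n+1}_{k+1}&=c_km^{n+1}_k+\Delta(\omega_{k+1}+h^n_k-h^{n+1}_k),\qquad m_0^{n+1}=m_0,
\end{split}
\end{equation}
with $\overline m^n=\frac1n\sum_{i=1}^nm^i$. We say that the play \emph{converges} if $(\overline m^n,h^n)$ tends uniformly to a pair $(m,h)$ which is an equilibrium under $\PP^h$.

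\subsection{Unpredictable exploration}\label{ss:white}
Throughout this subsection, $d=1$ and $\xi$ is unpredictable.

\subsubsection{The potential}
Let $\Phi_k(x)=\int_0^x\phi_k$. These functions are bounded below. Let $V_k(x)$ be the minimum of
\[
\E_k\Bigl[\sum_{j=k}^p\Phi_j(m_j)+\frac\Delta2\sum_{j=k}^{p-1}y_j^2\Bigr]
\]
over adapted $y$, where $m_k=x$ and $m$ follows the forward equation in \eqref{sys}. Then $V_p=\Phi_p$ and
\begin{equation}\label{dpp}
V_k(x)=\Phi_k(x)+\min_z\Bigl\{\frac{(z-x)^2}{2\Delta}+U_k(z)\Bigr\},\qquad U_k(z)=\E_kV_{k+1}(z+\Delta\xi_{k+1}).
\end{equation}
Optimal controls exist, and are those for which $z_j=m_j-\Delta y_j$ attains the minimum at each step. They solve \eqref{sys}, which is the first-order condition.

For a fixed control, the second derivative of the cost in $x$ is at most $\sum_j\operatorname{Lip}(\phi_j)$. This sum does not depend on $p$; call it $L$. It follows that $V_k-Lx^2/2$ and $U_k-Lx^2/2$ are concave, and that $\phi_j(m_j)+y_j$ is a supergradient of $V_j$ at $m_j$ along any optimal path. Since $y_j=\eta_jm_j+h_j$, we obtain
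\begin{equation}\label{lin}
|V_k'(x\pm)-P_kx|\le C .
\end{equation}

Write $V_k^0$ for the value function when $\xi=0$, and let $\mu_k=L\,\ud x-(V_k^0)''$, a nonnegative measure. Put
\[
D_k(\rho)=\sup_x\mu_k([x,x+\rho]),\qquad J_k=D_k(0),\qquad \mathcal P_p=\frac\Delta{24}\sum_{k=1}^pJ_k^2 .
\]
Thus $J_k$ is the largest jump of $(V^0_k)'$. By \eqref{lin}, $D_k(\rho)\le C$ for $\rho\le1$.

\subsubsection{Main statement}
A family of explorations, indexed by an infinite set of values of $p$, is \emph{tame} if, for some $q>1$,
\begin{equation}\label{tame}
\sup_p\ \Delta\sum_{k=1}^p\bigl\|\E_{k-1}\xi_k^2\bigr\|_q<\infty .
\end{equation}
Any uniform bound on a moment of order greater than $2$ implies \eqref{tame}. If each $\xi_k$ is independent of $\F_{k-1}$, then \eqref{tame} only says that the energy is bounded.

\begin{thm}\label{thm:main}
$(i)$ For $p$ large, there are $a_k\in(0,C]$ such that independent variables $\xi_k$, uniform on $[-a_k/2,a_k/2]$, form a resolving exploration with
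\[
\mathcal E(\xi)\le\mathcal P_p+Cp^{-1/4}.
\]
For this exploration, the play \eqref{tfp} converges from every initial mean.

$(ii)$ Every tame family of unpredictable resolving explorations satisfies
\[
\mathcal E(\xi)\ge\mathcal P_p-o(1),\qquad p\to\infty .
\]
More precisely, uniformly over the integer intervals $\mathcal I\subset\{1,\dots,p\}$,
\begin{equation}\label{lower}
\Delta\sum_{k\in\mathcal I}\E\xi_k^2\ \ge\ \Delta\sum_{k\in\mathcal I}\Bigl(\frac{J_k^2}{12}+\frac{J_k}4\,\mathcal W(\xi_k,J_k)\Bigr)-o(1).
\end{equation}
\end{thm}

\begin{prop}\label{prop:limit}
Assume that $Q=0$, or that $f$ and $g$ have limits at $\pm\infty$. Then $t\mapsto J_{\lceil t/\Delta\rceil}$ converges to $J$ in $L^1(0,T)$. In particular, $\mathcal P_p\to\mathcal P$.
\end{prop}

The proposition is proved in \S\ref{sss:aux}.

\subsubsection{Discussion}
By \eqref{lower}, a family as in $(ii)$ with energy $\mathcal P_p+o(1)$ must satisfy
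\[
\Delta\sum_kJ_k\,\mathcal W(\xi_k,J_k)\to0 .
\]
In this sense the uniform law is the only optimal one. For Gaussian noise we get the following converse to \cite[Proposition 2.18]{DV}.

\begin{cor}
There is a universal constant $c_*>1/12$ with the following property. Under the assumption of Proposition \ref{prop:limit}, if \eqref{gauss} with $\varepsilon=\varepsilon_p$ is resolving for all large $p$, then
\[
\liminf_{p\to\infty}p\varepsilon_p^2\ge c_*T\|J\|_{L^\infty}^2 .
\]
\end{cor}

\begin{proof}
Suppose that $p\varepsilon_p^2/T\to s^2<\infty$ along a subsequence, and let $Z$ be standard normal. Passing to the limit in \eqref{lower} on each interval gives
\[
s^2\ge J(t)^2/12+J(t)\,\mathcal W(sZ,J(t))/4\qquad\text{for a.e. }t .
\]
By scaling, we may take $c_*=\frac1{12}+\frac14\inf_{a\ge0}\mathcal W(aZ,1)$. This infimum is attained and is positive.
\end{proof}

\begin{rem}
Suppose that a $d$-dimensional game is a product of scalar games. Then \eqref{sys} splits into $d$ scalar systems on a common filtration, each of which has a solution. Since $(ii)$ allows any filtration, the price is the sum of the $d$ scalar prices. Correlating the coordinates of the noise saves nothing.

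We do not obtain an exact price for other games in dimension $d\ge2$. Nor do we know whether \eqref{tame} can be weakened to $q=1$ for dependent noises.
\end{rem}

\subsubsection{Proof of Theorem \ref{thm:main}}
We use three lemmas, proved in \S\ref{sss:aux}. The first says that uniqueness at date $0$ prevents characteristics from crossing at all later dates.

\begin{lem}\label{lem:convex}
Let $\xi$ be resolving. Almost surely, each $U_k$ is $C^1$ and $\Lambda_k(z):=z+\Delta U_k'(z)$ is nondecreasing. Moreover:
\begin{enumerate}
\item[(a)] for each $z$, conditionally on $\F_k$, $V_{k+1}$ is almost surely differentiable at $z+\Delta\xi_{k+1}$, and $U_k'(z)=\E_kV'_{k+1}(z+\Delta\xi_{k+1})$;
\item[(b)] if $V_k$ is differentiable at $x$, then $\Lambda_k^{-1}(x)$ is a single point $z$, and $V_k'(x)=\phi_k(x)+U_k'(z)$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:rate}
For every unpredictable exploration,
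\[
\sup_x|V_k(x)-V_k^0(x)|\le C\Delta e_k,\qquad e_k:=\sum_{j>k}\frac{\E_k\xi_j^2}{j-k}.
\]
\end{lem}

\begin{lem}\label{lem:shock}
We have $\sum_k|J_k-J_{k-1}|\le C$. Moreover, for $\Delta^2\le\rho\le1$,
\[
\Delta\sum_k\bigl(D_k(\rho)-J_k\bigr)\le C\sqrt\rho .
\]
\end{lem}

We also use the following comparison of chords. If $G,G^0$ are concave and $|G-G^0|\le e$, then, for $a>0$,
\begin{equation}\label{chord}
(G^0)'((x+a)-)-\frac{2e}a\le G'(x+)\le G'(x-)\le(G^0)'((x-a)+)+\frac{2e}a .
\end{equation}
In both parts of the proof, $\rho=p^{-1/2}$ and $p$ is large.

\begin{proof}[Proof of Theorem \ref{thm:main}$(i)$]
\textit{First Step: uniqueness.}
Take $a_k=D_k(\rho)+p^{-1/4}$. The energy bound follows from Lemma \ref{lem:shock}. The functions $V_k$ are deterministic, and $|V_k-V_k^0|\le C\Delta\log p$ by Lemma \ref{lem:rate}.

Apply \eqref{chord} to $V_k-Lx^2/2$ and $V^0_k-Lx^2/2$, with $a=\rho/3$. Over any interval of length $\Delta a_k\le\rho/3$, the derivative $V_k'$ drops by at most
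\[
D_k(\rho)+Cp^{-1/2}\log p\le a_k-\tfrac12p^{-1/4}.
\]
Now $U_{k-1}$ is $C^{1,1}$ and, almost everywhere,
\[
\Delta U_{k-1}''(z)=\frac{V_k'(z+\Delta a_k/2)-V_k'(z-\Delta a_k/2)}{a_k}\le L\Delta .
\]
Hence $|\Delta U_k''|\le\lambda$ for all $k$, for some $\lambda=\lambda(p)<1$. The equation $y=U_k'(x-\Delta y)$ therefore has a unique solution, which is Lipschitz in $x$. By \eqref{dpp}, $V_k$ is $C^1$ and this solution equals $V_k'(x)-\phi_k(x)$.

Let $(m,y)$ solve \eqref{sys}. If $y_{k+1}+\phi_{k+1}(m_{k+1})=V_{k+1}'(m_{k+1})$, then $y_k=U_k'(m_k-\Delta y_k)$, and so $y_k+\phi_k(m_k)=V_k'(m_k)$. By backward induction, this feedback relation holds at all dates. It determines $m$, and an optimal control provides existence.

\smallskip
\textit{Second Step: learning.}
On the canonical space, let
\[
m_{k+1}=c_km_k+\Delta\omega_{k+1},\qquad h_k=V_k'(m_k)-P_km_k-\beta_k(m_k).
\]
Under $\PP^h$, this pair is the equilibrium. The differences $h^n-h^{n+1}$ in \eqref{tfp} telescope, so $|\overline m^n_k-m_k|\le C/n$. For any $\widetilde h$,
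\[
c_k\E_k^{\widetilde h}\bigl[h_{k+1}+\beta_{k+1}(m_{k+1})\bigr]=c_k\bigl(U_k'(z)-P_{k+1}z\bigr),\qquad z=c_km_k-\Delta\widetilde h_k .
\]
The right-hand side is Lipschitz in $\widetilde h_k$, with constant $\lambda_k=(\lambda+\Delta P_{k+1})/(1+\Delta P_{k+1})<1$. Thus $d_k^n=\sup|h^n_k-h_k|\le 2M$ satisfies
\[
d_k^{n+1}\le d_{k+1}^{n+1}+\lambda_kd_k^n+C/n,\qquad d^n_p=0 .
\]
Backward induction on $k$ gives $d_k^n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(ii)$]
We zoom in on the largest shock over a short window. There we represent the profile of the shock as the conditional law of a particle moving backward in time. Each step removes at least one twelfth of the squared shock size from the second moment of the particle, and the noise has to make up the loss.

We may assume $q\le2$. Put
\[
s_k=\|\E_{k-1}\xi_k^2\|_q,\qquad n=\lfloor p^{1/20}\rfloor,\qquad \gamma=\frac{q-1}{q+1},\qquad r=n^{1-\gamma},
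\]
so that $r^q=n^{1+\gamma}$. The symbol $\lesssim$ hides constants and fixed powers of $\log p$. Call $N\in\{n,\dots,p\}$ \emph{good} if
\begin{equation}\label{good}
\|e_N\|_q\le\log^2p,\quad\ \sum_{N-n<k\le N}s_k\le n\log p,\quad\ D_N(\rho)-J_N\le\rho^{1/4},\quad\ J_N\ge\frac1{\log p}.
\end{equation}
By \eqref{tame}, $\Delta\sum_N\|e_N\|_q\le C\log p$. By Markov's inequality and Lemma \ref{lem:shock}, the first three conditions fail for only $o(p)$ values of $N$. In the first three steps, we fix a good $N$.

\smallskip
\textit{First Step: the profile at date $N$.}
Choose $x^*$ at which $(V_N^0)'$ has a jump of size $A\ge J_N-\rho^{1/4}$. Let $v$ be the mean of the two one-sided derivatives at $x^*$. Note that $1/A\lesssim1$. The $\F_N$-measurable function
\[
\vartheta(w)=V_N'((x^*+\Delta w)+)-v-L\Delta w
\]
is nonincreasing and right-continuous. By \eqref{lin}, $|\vartheta(w)|\le C(1+\Delta|w|)$.

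The set $[x^*-\rho/2,x^*+\rho/2]\setminus\{x^*\}$ has $\mu_N$-mass at most $2\rho^{1/4}\le2n^{-2}$. Hence Lemma \ref{lem:rate} and \eqref{chord}, with $a=\Delta|w|/2$, give
\begin{equation}\label{tail}
\bigl|\vartheta(w)+\tfrac A2\sgn w\bigr|\le C\,\frac{1+e_N}{|w|},\qquad0<|w|\le n^2 .
\end{equation}

Define a random distribution function $F$ as follows. On $[-r,r]$, it is the projection of $\frac12-\vartheta/A$ onto $[0,1]$. It equals $0$ below $-2r$ and $1$ above $2r$, and it is affine on $[-2r,-r]$ and on $[r,2r]$. Then $F$ is continuous at $w$ whenever $V_N$ is differentiable at $x^*+\Delta w$. With $\zeta=\min\{1,(1+e_N)/r\}$, we have
\begin{equation}\label{approx}
\bigl|V_N'((x^*+\Delta w)+)-v-A\bigl(\tfrac12-F(w)\bigr)\bigr|\le C\zeta+C|w|/n^2,\qquad w\in\R .
\end{equation}
For $r\le|w|\le n^2$, this follows from \eqref{tail} and the boundedness of $\vartheta$ on that range. For $|w|\le r$, use the monotonicity of $\vartheta$ and its values at $\pm r$. For $|w|\ge n^2$, use the growth bound on $\vartheta$.

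Enlarge the probability space by an independent uniform variable, and use it to define $S_N$ with conditional distribution function $F$ given $\F_N$. We have $|S_N|\le2r$, and $\PP(|S_N|>w)\lesssim1/w$ by \eqref{tail}. Therefore
\begin{equation}\label{moments}
\E S_N^2\lesssim r=n^{1-\gamma},\qquad \E\zeta^2\le\E\zeta^q\lesssim r^{-q}=n^{-1-\gamma}.
\end{equation}

\smallskip
\textit{Second Step: the backward particle.}
From now on, $N-n\le k<N$. Define a deterministic reference path by
\[
\bar m_N=x^*,\quad\bar y_{N-1}=v,\qquad \bar m_k=\bar m_{k+1}+\Delta\bar y_k,\quad \bar y_{k-1}=\bar y_k+\phi_k(\bar m_k),
\]
and put $u_k(w)=U_k'(\bar m_{k+1}+\Delta w)-\bar y_k$. The numbers $b_k=\bar y_k-P_{k+1}\bar m_{k+1}$ satisfy $|b_{N-1}|\le C$ and $b_{k-1}=c_kb_k+\beta_k(\bar m_k)$, so they are bounded. With \eqref{lin}, this yields
\begin{equation}\label{ubound}
|w+u_k(w)-w/c_k|\le C .
\end{equation}
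The particle is defined by
\[
Y_k=S_{k+1}-\xi_{k+1},\qquad S_k=Y_k+u_k(Y_k).
\]
The second relation means that $\bar m_k+\Delta S_k=\Lambda_k(\bar m_{k+1}+\Delta Y_k)$.

Let $F_k$ be the conditional distribution function of $Y_k$ given $\F_k$, and let $\Xi=\sum_{N-n<j\le N}|\xi_j|$. We claim that $F_k$ is continuous and that
\begin{equation}\label{repr}
\bigl|u_k(w)-A\bigl(\tfrac12-F_k(w)\bigr)\bigr|\le C\E_k\zeta+Cn^{-2}\bigl(|w|+n+\E_k\Xi\bigr).
\end{equation}

Fix $w$ and the history up to date $k$. Set $z_k=\bar m_{k+1}+\Delta w$ and define forward in time
\[
m_j=z_{j-1}+\Delta\xi_j\quad(k<j\le N),\qquad z_j=\Lambda_j^{-1}(m_j)\quad(k<j<N).
\]
By Lemma \ref{lem:convex}, almost surely, each $V_j$ is differentiable at $m_j$ and each preimage is a single point. The same lemma gives
\begin{equation}\label{uflow}
u_k(w)=\E_k\Bigl[V_N'(m_N)-v+\sum_{k<j<N}\bigl(\phi_j(m_j)-\phi_j(\bar m_j)\bigr)\Bigr].
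\end{equation}
Let $w_j=(m_j-\bar m_j)/\Delta$. By \eqref{ubound}, $|w_j|\le|w|+Cn+\Xi$. Each $\Lambda_j$ is nondecreasing and takes the value $m_j$ only once. Consequently,
\[
\sgn(Y_k-w)=\sgn(S_{k+1}-w_{k+1})=\dots=\sgn(S_N-w_N).
\]
It follows that $F_k(w)=\E_kF(w_N)$. It also follows that $F_k$ has no jump at $w$, since $F$ is almost surely continuous at $w_N$. Insert \eqref{approx} into \eqref{uflow} and use $|\phi_j(m_j)-\phi_j(\bar m_j)|\le C\Delta^2|w_j|$. This proves \eqref{repr}.

Since $F_k$ is continuous, the variable $\nu_k=A(F_k(Y_k)-\frac12)$ is uniform on $[-A/2,A/2]$ conditionally on $\F_k$. Define $\epsilon_k=u_k(Y_k)+\nu_k$, so that
\begin{equation}\label{key}
S_{k+1}-\xi_{k+1}=S_k+\nu_k-\epsilon_k .
\end{equation}
By \eqref{good}, $\|\Xi\|_2\lesssim n$. Then \eqref{ubound} and \eqref{moments} give $\|Y_k\|_2\lesssim n$. By \eqref{repr} and \eqref{moments},
\begin{equation}\label{delta}
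\delta:=\max_k\|\epsilon_k\|_2\lesssim n^{-(1+\gamma)/2}.
\end{equation}

\smallskip
\textit{Third Step: the balance of second moments.}
We first show that news about the position of the shock is negligible. Let $\bar S_k=\E_kS_k$ and $\chi_{k+1}=\bar S_{k+1}-\E_k\bar S_{k+1}$. As $\xi$ is unpredictable, \eqref{key} gives
\[
\chi_{k+1}=\bar S_{k+1}-\bar S_k+\E_k\epsilon_k .
\]
Thus $\sum_k\chi_{k+1}$ equals $\bar S_N+\sum_k\E_k\epsilon_k$ minus its conditional mean at date $N-n$. By orthogonality,
\begin{equation}\label{news}
\sum_k\E\chi_{k+1}^2\le(\|S_N\|_2+n\delta)^2\lesssim n^{1-\gamma}.
\end{equation}
Since $\E[\xi_{k+1}S_{k+1}]=\E[\xi_{k+1}\chi_{k+1}]$, the Cauchy--Schwarz inequality and \eqref{good} yield
\begin{equation}\label{cross}
\sum_k\bigl|\E[\xi_{k+1}S_{k+1}]\bigr|\lesssim n^{1-\gamma/2}.
\end{equation}

Next, let $(Y_k',S_k')$ be a conditionally independent copy of $(Y_k,S_k)$ given $\F_k$. Because $S_k$ is a nondecreasing function of $Y_k$,
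\begin{equation}\label{gini}
2\E[S_k\nu_k]=A\,\E[S_k\sgn(Y_k-Y_k')]=\frac A2\E|S_k-S_k'|\ge\frac A2\E|S_k-\bar S_k| .
\end{equation}

Square \eqref{key}, take expectations and sum from $k=j$ to $N-1$. Recall that $\E\nu_k^2=A^2/12$, and put $\Sigma=\max_k\|S_k\|_2$. By \eqref{moments}, \eqref{cross} and \eqref{gini},
\begin{equation}\label{balance}
\E S_j^2+\sum_{k=j}^{N-1}\Bigl(\frac{A^2}{12}+\frac A2\E|S_k-\bar S_k|-\E\xi_{k+1}^2\Bigr)\lesssim n^{1-\gamma/2}+n\delta(1+\Sigma).
\end{equation}
Maximizing over $j$ gives $\Sigma^2\lesssim n+n\delta\Sigma$. By \eqref{delta}, $\Sigma\lesssim\sqrt n$. The right-hand side of \eqref{balance} is therefore $\lesssim n^{1-\gamma/2}$, and so it is $o(n)$.

Finally, \eqref{key} can be written
\[
\xi_{k+1}+\nu_k=(S_{k+1}-\bar S_{k+1})-(S_k-\bar S_k)+\chi_{k+1}+\epsilon_k-\E_k\epsilon_k .
\]
The variable $-\nu_k$ is uniform on $[-A/2,A/2]$. By \eqref{moments}, \eqref{delta} and \eqref{news},
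\[
\sum_k\mathcal W(\xi_{k+1},A)\le2\sum_k\E|S_k-\bar S_k|+o(n).
\]
Set $\Gamma_k(a)=a^2/12+a\mathcal W(\xi_k,a)/4$. Taking $j=N-n$ in \eqref{balance}, we conclude that
\begin{equation}\label{window}
\frac1n\sum_{N-n<k\le N}\bigl(\E\xi_k^2-\Gamma_k(A)\bigr)\ge-o(1),
\end{equation}
uniformly over good $N$.

\smallskip
\textit{Fourth Step: summing the windows.}
Let $A_N=A$ if $N$ is good, and $A_N=0$ otherwise. Then \eqref{window} holds with $A_N$ for every $N$. By the remarks following \eqref{good} and the first claim of Lemma \ref{lem:shock},
\[
\frac\Delta n\sum_{N=n}^p\ \sum_{N-n<k\le N}|A_N-J_k|^2\longrightarrow0 .
\]
On bounded sets, $\Gamma_k$ is Lipschitz with constant $C(1+\E|\xi_k|)$, and $\Delta\sum_k(1+\E|\xi_k|)^2\le C$.

Multiply \eqref{window} by $\Delta$ and sum over the windows contained in $\mathcal I$. By Cauchy--Schwarz, replacing $A_N$ by $J_k$ costs $o(1)$. Each index of $\mathcal I$ lies in at most $n$ of these windows, and all but $2n$ indices lie in exactly $n$. The exceptional indices contribute $o(1)$ to $\Delta\sum_{k\in\mathcal I}\Gamma_k(J_k)$, again by Cauchy--Schwarz. This proves \eqref{lower}.
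\end{proof}

\subsubsection{Proof of the auxiliary statements}\label{sss:aux}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
We show that $G(z)=z^2/(2\Delta)+U_k(z)$ is almost surely convex. Suppose not. By continuity and countability, there are a deterministic bounded open interval $I$, a number $a>0$ and an event $E\in\F_k$ of positive probability such that, on $E$, $G$ exceeds its convex envelope by more than $a$ throughout $I$.

Let $\psi$ be smooth and nondecreasing from $0$ to $a$, with $\psi'$ supported in $I$. Add $\mathbf 1_E\psi(z_k)$ to the cost of the control problem, where $z_k=m_k-\Delta y_k$. Call $\widetilde V_0$ the new value function. At date $k$, an optimal control minimizes
\[
z\mapsto G(z)-m_kz/\Delta+\mathbf 1_E\psi(z).
\]
On $E$, no point of $I$ is a minimizer, whatever the value of $m_k$. So $\mathbf 1_E\psi'(z_k)=0$, and the first-order condition of the new problem is again \eqref{sys}.

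As $\xi$ is resolving, the two problems have the same optimal control from each $m_0=x$. The semiconcave functions $V_0$ and $\widetilde V_0$ thus share the supergradient $\phi_0(x)+y_0$ at every $x$, and their difference is constant. On the other hand,
\[
\widetilde V_0(x)-V_0(x)=\E[\mathbf 1_E\psi(z_k)].
\]
By \eqref{forw} and the bound on $h$, $z_k\to\pm\infty$ in probability as $x\to\pm\infty$. The difference therefore tends to $0$ at $-\infty$ and to $a\PP(E)$ at $+\infty$, a contradiction.

Hence $U_k$ is semiconvex and semiconcave, so it is $C^1$, and $\Lambda_k=\Delta G'$ is nondecreasing. Claim (a) follows from
\[
U_k'(z\pm)=\E_kV_{k+1}'\bigl((z+\Delta\xi_{k+1})\pm\bigr),
\]
since left derivatives of $V_{k+1}$ dominate right derivatives. For (b), the minimizers in \eqref{dpp} are exactly the points $z$ of $\Lambda_k^{-1}(x)$, and each gives the supergradient $\phi_k(x)+(x-z)/\Delta$ of $V_k$ at $x$.
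\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
By conditioning and shifting the indices, we may take $k=0$. Note that $\Delta\sum_j\E\xi_j^2\le Te_0$. Using a noiseless optimal control in the noisy problem gives
\[
V_0(x)\le V_0^0(x)+\tfrac12L\Delta^2\sum_j\E\xi_j^2\le V^0_0(x)+\tfrac12LT\Delta e_0 .
\]

Conversely, let $(m,y)$ be optimal for the noisy problem. Spread each noise increment evenly over its past by setting
\[
\widehat m_i=m_i+\Delta\sum_{j>i}\frac ij\,\xi_j,\qquad\widehat y_i=y_i-\sum_{j>i}\frac{\xi_j}j .
\]
Then $\widehat m_0=x$ and $\widehat m_{i+1}=\widehat m_i-\Delta\widehat y_i$. For each outcome, this path costs at least $V_0^0(x)$. Both corrections at date $i$ are centred given $\F_i$. Hence
\begin{align*}
\sum_i\E\widehat y_i^{\,2}&=\sum_i\E y_i^2+\sum_i\sum_{j>i}\frac{\E\xi_j^2}{j^2}=\sum_i\E y_i^2+e_0,\\
\sum_i\E\Phi_i(\widehat m_i)&\le\sum_i\E\Phi_i(m_i)+\tfrac12LT\Delta e_0 .
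\end{align*}
It follows that $V_0^0(x)\le V_0(x)+\frac12(1+LT)\Delta e_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shock}]
We claim that, for $1\le b\le k$, $\tau=b\Delta$ and $\rho>0$,
\begin{equation}\label{persist}
D_k(\rho)\le J_{k-b}+C(\tau+\rho/\tau).
\end{equation}
Fix $I=[x,x+\rho]$ and consider the noiseless optimal paths that start at date $k-b$.

Suppose first that one of them has $m_k=z\in I$. Deform its first $b$ steps linearly so that it reaches $z\pm a$. By optimality,
\[
V^0_k(z+a)+V^0_k(z-a)-2V^0_k(z)\ge-Ca^2/\tau .
\]
The left-hand side equals $La^2-\int(a-|z'-z|)_+\,\mu_k(\ud z')$. Taking $a=2\rho$ gives $\mu_k(I)\le C\rho/\tau$.

Suppose now that no such path meets $I$ at date $k$. Consider the set of starting points having an optimal path with $m_k\le x$, and the set having one with $m_k\ge x+\rho$. They are closed and cover $\R$, and both are nonempty by \eqref{forw}. So they intersect. We obtain optimal paths $m^-,m^+$ from the same point with $m^-_k<x$ and $m_k^+>x+\rho$.

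By \eqref{forw}, $|m_j^+-m_j^-|\le2M\tau$ for $k-b\le j\le k$. The supergradients $\theta^\pm_j=\phi_j(m_j^\pm)+y_j^\pm$ satisfy $\theta_j^\pm=\theta_{j+1}^\pm+\phi_j(m_j^\pm)$. Therefore
\[
\mu_k(I)\le\theta_k^--\theta_k^++L(m_k^+-m_k^-)\le\theta^-_{k-b}-\theta^+_{k-b}+C\tau\le J_{k-b}+C\tau .
\]
This proves \eqref{persist}.

With $b=1$ and $\rho\downarrow0$, we get $J_k\le J_{k-1}+C\Delta$. As $(J_k)$ is bounded, the first assertion follows. For the second, take $b=\lceil\sqrt\rho/\Delta\rceil$ and sum \eqref{persist} over $k\ge b$. The differences $J_{k-b}-J_k$ telescope, and the terms with $k<b$ contribute at most $Cb\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limit}]
If $Q=0$, optimal paths are straight lines, so $V_k^0=V(t_k,\cdot)$ and $J_k=J(t_k)$. The proof of \eqref{persist} applies to \eqref{Vcont} and gives $J(t)\le J(s)+C(t-s)$ for $s<t$. Thus $J$ has bounded variation, and the claim follows.

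In the other case, fix $t$ and let $k=\lceil t/\Delta\rceil$. Optimal speeds are bounded locally uniformly in the starting point. Interpolating discrete paths and sampling continuous ones then shows that $V^0_k\to V(t,\cdot)$ locally uniformly. Hence $\mu_k$ converges vaguely to $L\,\ud x-\partial_{xx}^2V(t,\cdot)$.

By \eqref{back} and \eqref{forw}, $(V_k^0)'(x)-P_kx$ has limits as $x\to\pm\infty$, uniformly in $p$ and $k$. The atoms of $\mu_k$ are thus uniformly small outside a large compact set. It follows that
\[
\limsup_pJ_k\le J(t)\le\liminf_pD_k(\rho)\qquad\text{for every }\rho>0 .
\]
By Fatou's lemma and Lemma \ref{lem:shock}, the second inequality gives $\liminf_p\Delta\sum_kJ_k\ge\int_0^TJ$. Together with the first inequality and boundedness, this implies convergence in $L^1$.
\end{proof}

\subsection{Coloured exploration}\label{ss:col}

\subsubsection{Main statement}
The dimension is now arbitrary. Let $Z_1,\dots,Z_p$ be independent standard Gaussian vectors generating the public filtration, and set $Z_i=0$ for $i\le0$. With $\varsigma=16M+1$ and an integer $b\ge1$, consider
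\begin{equation}\label{ma}
\xi_k=\frac\varsigma b\,(Z_{k-b+1}+\dots+Z_k),\qquad\text{so that}\qquad\mathcal E(\xi)\le\frac{dT\varsigma^2}{2b}.
\end{equation}
The case $b=1$ is \eqref{gauss}.

\begin{thm}\label{thm:col}
For $p$ large and $1\le b\le\frac12\log_2p$, the exploration \eqref{ma} is resolving. From every initial mean, the tilted best-response iteration $h^{n+1}=\mathcal Th^n$, $h^0=0$, defined in \eqref{T} below, converges to the equilibrium intercept $h$, with
\[
\max_k\|h^n_k-h_k\|_\infty\le M\,2^{p-n}.
\]
In particular, uniqueness and convergence hold with energy $O(1/\log p)$.
\end{thm}

\subsubsection{Proof of Theorem \ref{thm:col}}
\begin{proof}
\textit{First Step: the tilt.}
With white noise, a tilt cancels the effect of $h_k$ on the mean at once. Here we cancel it after $b$ steps.

By \eqref{back}, $\ell_i$ is linear in $Z_1,\dots,Z_i$. Its coefficient in $Z_{k+1}$ is $O(\Delta)$, and it vanishes unless $k<i<k+b$. Hence the coefficient of $Z_{k+1}$ in $\xi_{i+1}-\ell_i$ is $(\varsigma/b)K_{i,k}$, where $K_{i,k}=I+O(b\Delta)$ for $k\le i<k+b$ and $K_{i,k}=0$ otherwise. Equation \eqref{forw} becomes
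\[
m_j=\Pi_{j,0}m_0+\Delta\sum_{k<j}\bigl(\varsigma G_{j,k}Z_{k+1}-\Pi_{j,k+1}h_k\bigr),\qquad G_{j,k}=\frac1b\sum_{k\le i<j}\Pi_{j,i+1}K_{i,k}.
\]
The matrices $G_{j,k}$ are bounded. For $j\ge k+b$, we have $G_{j,k}=\Pi_{j,k+1}H_k$, where
\[
H_k=\frac1b\sum_{k\le i<k+b}\Pi_{i+1,k+1}^{-1}K_{i,k}=I+O(b\Delta).
\]
Put $H_k=I$ when $k+b>p$. For $p$ large, $|H_k^{-1}|\le2$.

In the variables $\omega_{k+1}=\varsigma H_kZ_{k+1}-h_k$, the mean is
\begin{equation}\label{mh}
\mathsf m_j[h]=\Pi_{j,0}m_0+\Delta\sum_{k<j}G_{j,k}H_k^{-1}\omega_{k+1}+\Delta\sum_{j-b<k<j}\bigl(G_{j,k}H_k^{-1}-\Pi_{j,k+1}\bigr)h_k ,
\end{equation}
where the sums run over $k\ge0$. The change of variables $Z\mapsto\omega$ is a triangular Borel bijection, whether $h$ is given as an adapted function of $Z$ or of $\omega$. Let $\PP^h$ be the law of $\omega$. Under $\PP^h$, the conditional law of $\omega_{k+1}$ is $\mathcal N(-h_k,\varsigma^2H_kH_k^\dagger)$. In particular, $\PP^h$ is equivalent to Lebesgue measure.

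Let $\mathcal H$ be the set of adapted functions of $\omega$ bounded by $M$, with $h_p=0$, modulo null sets. Define $\mathcal T:\mathcal H\to\mathcal H$ by
\begin{equation}\label{T}
(\mathcal Th)_p=0,\qquad(\mathcal Th)_k=c_k\E_k^h\bigl[(\mathcal Th)_{k+1}+\beta_{k+1}(\mathsf m_{k+1}[h])\bigr].
\end{equation}
By \eqref{back}, $\mathcal Th$ is the intercept of the best response to $\mathsf m[h]$ under $\PP^h$. Equilibria correspond exactly to fixed points of $\mathcal T$.

\smallskip
\textit{Second Step: contraction.}
Equip $\mathcal H$ with the complete metric given by $\|h\|_*=\max_k2^k\|h_k\|_\infty$. Take $h,h'\in\mathcal H$. By \eqref{mh},
\[
\|\mathsf m_{k+1}[h]-\mathsf m_{k+1}[h']\|_\infty\le C\Delta2^{b-k}\|h-h'\|_* .
\]
The two conditional densities of $\omega_{k+1}$ are at $L^1$ distance at most $2|h_k-h'_k|/\varsigma$, and the integrand in \eqref{T} is bounded by $M$. Thus $d_k=2^k\|(\mathcal Th-\mathcal Th')_k\|_\infty$ satisfies $d_p=0$ and
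\[
d_k\le\frac12d_{k+1}+\Bigl(\frac{2M}\varsigma+C\Delta2^b\Bigr)\|h-h'\|_* .
\]
Since $2M/\varsigma\le1/8$ and $\Delta2^b\le Tp^{-1/2}$, the bracket is at most $1/4$ for $p$ large, uniformly in $m_0$. Hence $\|\mathcal Th-\mathcal Th'\|_*\le\frac12\|h-h'\|_*$, and the contraction principle proves the theorem.
\end{proof}

\begin{rem}
We do not claim that the rate $1/\log p$ is optimal. When $Q=0$, the process $y$ in \eqref{sys} depends on the exploration only through the filtration and $\sum_k\xi_k$. The case $b=1$ then shows that $\xi_k=\varsigma\sum_{j\le k}Z_j/(p-j+1)$ is resolving. Its energy is $O(p^{-1}\log p)$.
\end{rem}

\section{A benchmark example}\label{s:ex}
The scalar benchmark of \cite[Subsection 3.1]{DV} has $T=R=1$, $Q=0$, $f=0$ and $g(x)=\cos(\kappa x)$, with $\kappa>0$. Here
\[
V(t,x)=\min_z\Bigl\{\frac{(z-x)^2}{2(1-t)}+\frac{z^2}2+\frac{\sin(\kappa z)}\kappa\Bigr\}.
\]
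Put $w=\kappa z-\pi/2$ and $\lambda=\kappa(1-t)/(2-t)$. The problem is then to minimize $(w-w_0)^2/(2\lambda)+\cos w$, where $w_0=\kappa x/(2-t)-\pi/2$.

If $0<w_0<2\pi$, reflection shows that the minimizers lie in $[0,2\pi]$. On that interval, $w-\lambda\sin w=w_0$ has only one root. Shocks therefore occur only for $w_0\in2\pi\mathbb Z$. At these points there are two minimizers exactly when $\lambda>1$, namely $w_0\pm u$, where $u\in(0,\pi)$ solves $u=\lambda\sin u$. Since $\partial_xV=(x-z)/(1-t)$, we find
\[
J(t)=\frac{2\sin u}{2-t}\quad\text{if }\lambda>1,\qquad J(t)=0\quad\text{otherwise}.
\]

The price is thus zero for $\kappa\le2$. For $\kappa>2$, let $u_*\in(0,\pi)$ solve $2u_*=\kappa\sin u_*$. Using $\ud\lambda=-\kappa\,\ud t/(2-t)^2$, we obtain
\[
\mathcal P=\frac1{6\kappa}\int_0^{u_*}\sin^2u\ \ud\Bigl(\frac u{\sin u}\Bigr)=\frac{2-2\cos u_*-u_*\sin u_*}{6\kappa}.
\]
For $\kappa=10$, this gives $u_*\approx2.596$ and $\mathcal P\approx0.039$. As $p\to\infty$, no tame unpredictable exploration makes this game uniquely solvable for less. Uniform noise does so at this price, and the tilted fictitious play then learns the equilibrium.

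\end{document}
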